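\documentclass[12pt,english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}

\begin{document}

\title{The price of fixed weights in optimal averaging with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When stations fail to report, a spatial average can be formed by renormalizing one fixed set of weights, or by optimizing the weights afresh for the stations that remain. We call the ratio of the smallest mean squared errors of these two procedures the price of fixed weights. We bound it when the weights are non-negative, the second moments of the station errors are known, and stations report with probability $\alpha$, independently of each other and of the field. Call a network large if its gain in precision over its best station grows faster than $\log 2\rho$, where $\rho$ is the ratio of the largest to the smallest mean squared station error. For large networks with a completely positive error matrix, such as an exponential or Mat\'ern covariance, we find the worst-case price exactly for every $\alpha$. It is below $e/(e-1)\approx1.58$ and tends to this value as $\alpha\to0$. For large networks with correlations of either sign, in which independent noise makes up at least a fraction $\nu$ of each station's mean squared error, the worst-case price is $\alpha+(1-\alpha)/\nu$. Without the assumption of a large network, the two situations differ. If the error matrix has no negative entries the price is always below $9$, and its worst-case excess over $1$ is asymptotic to $\sqrt{1-\alpha}$ as $\alpha\to1$. Under the noise assumption alone, with $\alpha,\nu\in(0,1)$ fixed, the worst-case price has exact order $\log2\rho$.
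\end{abstract}

\section{Introduction}

Regional and global means of climate variables are estimated from networks whose coverage changes from one period to the next, and the treatment of the gaps affects the accuracy of the result (\citet{Cowtan2018}). For a given set of stations, optimal averaging (OA) supplies the weights with the smallest mean squared error (MSE) (\citet{Shen1998}). When the set is random there are two ways to proceed. One can solve the OA problem again for every pattern of available stations. Alternatively one can assign each station a single weight, and divide the weighted sum of the reports by the total weight that has reported.

\citet{Seshadri2018} studied the second procedure, approximating its bias and variance by the delta method and choosing the weights by quadratic programming. \citet{Seshadri2026} have since analyzed the convergence and accuracy of these approximations. Both studies take the form of the estimator as given. The present paper asks how much that form costs: how much larger is the MSE with the best single weight vector than with a separate optimal vector for each of the $2^n-1$ non-empty patterns of $n$ stations?

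Related comparisons have been made in other subjects. The closest is in distributed computing, where \citet{Glasgow2021} showed that fixed coefficients give an error that decays at best inversely with the redundancy, whereas pattern-dependent coefficients can make it decay exponentially. That phenomenon occurs for spatial averages too, so some assumption on the errors is needed. In regression with missing covariates the optimal predictor depends on the pattern (\citet{LeMorvan2020}). Using fixed coefficients amounts to a ridge penalty (\citet{Ayme2023}), and the two approaches have been compared in a model with random features (\citet{Ayme2024}). In stochastic optimization, ratios of this kind are called adaptivity gaps (\citet{Dean2008}), and the number $e/(e-1)$ is familiar there from submodular objectives (\citet{Agrawal2012,Asadpour2016}). We know of no earlier bound on the ratio for a renormalized average that is uniform over a class of covariances.

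The problem is the following. Stations $i=1,\ldots,n$ provide observations $r_i$ of a target $\upsilon$. The indicators $s_i$ of reporting are independent of each other and of the errors $r_i-\upsilon$, and equal one with probability $\alpha\in(0,1)$. We write $q=1-\alpha$ and call $A=\{i:s_i=1\}$ the pattern. We compare
\begin{equation}
r_{f}=\frac{\sum_i\beta_is_ir_i}{\sum_i\beta_is_i}
\qquad\text{and}\qquad
r_{a}=\sum_{i\in A}W_i(A)\,r_i, \label{eq:two}
\end{equation}
where the positive weights $\beta_i$ are fixed, while the $W_i(A)$ are non-negative, sum to one, and may depend on the pattern in any way. The \emph{price of fixed weights} $\Pi\geq1$ is the infimum of the MSE of $r_f$ divided by the minimum MSE of $r_a$. These are exact errors, and no series is truncated.

Section 2 relates both errors to one quadratic program. Section 3 states the three main results and proves their upper bounds. Theorem~\ref{thm:large} gives sharp constants for large networks with completely positive or noisy errors. Theorem~\ref{thm:all} gives an absolute bound for networks of any size whose error matrix has no negative entries. Theorem~\ref{thm:log} shows that independent noise alone gives a logarithmic bound and no better. Section 4 constructs the networks that prove the lower bounds.

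\section{Errors of fixed and re-optimized averages}

\subsection{Definitions and classes of networks}

A network is described by its error matrix $C_{ij}=\E(r_i-\upsilon)(r_j-\upsilon)$, which includes both bias and variance. We assume $\sigma_i^2=C_{ii}>0$, and put $D=\operatorname{diag}(\sigma_i^2)$ and $\rho=\sigma_{\max}^2/\sigma_{\min}^2$. We write $\|y\|^2=y^TCy$, $u$ for the vector of ones, and $\circ$ for the entrywise product. For non-empty $A$, let $m(A)$ be the minimum of $\|W\|^2$ over probability vectors $W$ supported on $A$. Then
\begin{equation}
M(\beta)=\E\left[\frac{\|\beta\circ s\|^2}{(\beta^Ts)^2};A\neq\emptyset\right],\qquad
M_f=\inf_{\beta>0}M(\beta),\qquad
M_a=\E\left[m(A);A\neq\emptyset\right],
\end{equation}
and $\Pi=M_f/M_a$. Here $\E[X;\mathcal A]$ is the expectation of $X$ times the indicator of $\mathcal A$. Conditioning on $A\neq\emptyset$ would leave $\Pi$ unchanged, and charging both procedures the same loss when nothing reports could only reduce it. The infimum covers weight vectors with zeros, if the stations concerned are understood as reserves with vanishingly small weight.

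We consider three classes of networks, each with its own constant $\gamma$.
\begin{itemize}
\item[(a)] \emph{Completely positive errors}: $C$ is a sum of matrices $xx^T$ with $x\geq0$ entrywise. Here $\gamma=\Gamma(\alpha)$, defined below.
\item[(b)] \emph{Non-negatively correlated errors}: $C_{ij}\geq0$ for all $i,j$. Here $\gamma=2-\alpha$.
\item[(c)] \emph{Noisy errors}: $C-\nu D$ is positive semidefinite, for a given $\nu\in(0,1)$. Here $\gamma=\alpha+q/\nu$.
\end{itemize}
Class (a) is contained in class (b), and each class is preserved when stations are removed. The constant $\Gamma=\Gamma(\alpha)$ is the root greater than one of
\begin{equation}
\sum_{k=1}^{\infty}\frac{\alpha q^{k-1}}{\Gamma-q^{k}}=1. \label{eq:Gamma}
\end{equation}
The left side decreases in $\Gamma$, exceeds one at $\Gamma=1$, and is below one at $\Gamma=1+q$. It is also a lower Riemann sum, of mesh $\alpha$, for $\int_0^1(\Gamma-x)^{-1}dx=\log\{\Gamma/(\Gamma-1)\}$. Hence
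\begin{equation}
1<\Gamma(\alpha)<\min\left\{2-\alpha,\frac{e}{e-1}\right\},\qquad\lim_{\alpha\to0}\Gamma(\alpha)=\frac{e}{e-1}.
\end{equation}

Classes (a) and (b) are natural when the target is the common mean of the observations, so that $C$ is their covariance matrix. Completely positive matrices form a closed convex cone (\citet{Berman2003}). It contains the Gaussian correlation model, which is the convolution of a positive function with itself, and therefore scale mixtures of that model such as the exponential and Mat\'ern models. Unequal station variances and independent measurement noise preserve membership. When the target is the realized area mean of the field, some $C_{ij}$ are generally negative. Class (c) then applies, with $\nu=\sigma_\varepsilon^2/\sigma_{\max}^2$, if the instruments add independent noise of variance $\sigma_\varepsilon^2$.

\subsection{Error with fixed weights}

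Define the quadratic form
\begin{equation}
Q(y)=\E\left\|\frac{y\circ s}{\alpha}\right\|^2=\|y\|^2+\frac{q}{\alpha}\,y^TDy. \label{eq:Q}
\end{equation}
For observations and target equal to zero in the mean, with $C$ the covariance matrix, this is the delta-method variance of \citet{Seshadri2018}. It is also the ridge form of \citet{Ayme2023}. Let $w$ minimize $Q$ over probability vectors, and put
\begin{equation}
Q_*=Q(w),\qquad N=\sigma_{\min}^2/Q_*.
\end{equation}
Thus $N$ measures the gain in precision of the network over its best station. We call a sequence of networks \emph{large} if $\alpha$ is fixed and $N/\log2\rho\to\infty$. Since $\Var(w^Ts/\alpha)=(q/\alpha)\sum_iw_i^2\leq1/N$, the Cauchy--Schwarz inequality gives
\begin{equation}
\Prob(A\neq\emptyset)\geq\frac{1}{\E(w^Ts/\alpha)^2}\geq\frac{N}{N+1}. \label{eq:P}
\end{equation}

\begin{lemma}\label{lem:fixed}
For every network and every $\epsilon\in(0,1)$,
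\begin{equation}
\left(\frac{N}{N+1}\right)^2\leq\frac{M_f}{Q_*}\leq\frac{1}{(1-\epsilon)^2}+\rho N e^{-q\epsilon^2N/2},
\end{equation}
and the weights $w$ satisfy the upper bound. In particular $M_f/Q_*\to1$ along any large sequence.
\end{lemma}

\begin{proof}
For the upper bound let $S=w^Ts/\alpha$. It has mean one, and the second moments of its summands add up to $\sum_iw_i^2/\alpha\leq1/(qN)$. From $e^{-x}\leq1-x+x^2/2$ for $x\geq0$ we obtain $\E e^{-tS}\leq\exp\{-t+t^2/(2qN)\}$, and hence the standard estimate $\Prob(S\leq1-\epsilon)\leq e^{-q\epsilon^2N/2}$ (\citet{Maurer2003}). On this event any convex combination of observations has MSE at most $\sigma_{\max}^2=\rho NQ_*$. By Eq.~(\ref{eq:Q}) its complement contributes at most $Q_*/(1-\epsilon)^2$.

For the lower bound take any $\beta>0$, and now let $S=\beta^Ts$. We use $S^{-2}=\int_0^\infty te^{-tS}dt$, as is usual for inverse moments (\citet{Cressie1981}). Let $\E_t$ denote expectation after reweighting the patterns in proportion to $e^{-tS}$. The $s_i$ remain independent, with means $p_i\leq\alpha$, and
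\[
\E_t\|\beta\circ s\|^2=\|\beta\circ p\|^2+\sum_i\sigma_i^2\beta_i^2p_i(1-p_i).
\]
Because $(1-p_i)/p_i\geq q/\alpha$, this is at least $Q(\beta\circ p)\geq Q_*(\E_tS)^2$. It is also at least $\sigma_{\min}^2\Var_tS$. Therefore
\[
\E\left[S^2e^{-tS}\right]\leq\frac{1+1/N}{Q_*}\,\E\left[\|\beta\circ s\|^2e^{-tS}\right].
\]
Multiplying by $t$ and integrating gives $\Prob(A\neq\emptyset)\leq(1+1/N)M(\beta)/Q_*$. Now use Eq.~(\ref{eq:P}).
\end{proof}

\subsection{Error with re-optimized weights}

The next inequality limits what can be gained by letting weights depend on the pattern. It says that their mean over all patterns is already a good vector for $Q$.

\begin{lemma}\label{lem:mean}
Let $Y=Y(A)$ be a non-negative vector that vanishes outside $A$. In each of the classes (a), (b), (c),
\begin{equation}
Q(\E Y)\leq\gamma\,\E\|Y\|^2. \label{eq:mean}
\end{equation}
\end{lemma}

\begin{proof}
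Put $y=\E Y$. Since $Y_i=s_iY_i$, we have $y_i^2\leq\alpha\E Y_i^2$. In class (b), $Y^TDY\leq\|Y\|^2$, so Jensen's inequality gives $Q(y)\leq\E\|Y\|^2+q\E Y^TDY\leq(1+q)\E\|Y\|^2$. In class (c), with $C_0=C-\nu D$,
\begin{equation}
Q(y)=y^TC_0y+\left(\nu+\frac q\alpha\right)y^TDy\leq\E\left[Y^TC_0Y+(\alpha\nu+q)Y^TDY\right]\leq\left(\alpha+\frac q\nu\right)\E\|Y\|^2. \label{eq:noisy}
\end{equation}

In class (a), both sides of Eq.~(\ref{eq:mean}) are linear in $C$, so it suffices to take $C=xx^T$ with $x\geq0$. Put $z_i=x_iy_i$, $X=x^TY$ and $\mu=\E X$, so that $Q(y)=\mu^2+(q/\alpha)\sum_iz_i^2$. Relabel the stations so that $z_1\geq z_2\geq\cdots$, and append infinitely many dummy stations with $z_i=0$. Let $J$ be the first station that reports, so that $\Prob(J=k)=\alpha q^{k-1}$. Every station with $Y_i>0$ has $z_i\leq z_J$, and therefore
\[
\sum_iz_i^2=\E\sum_iz_ix_iY_i\leq\E[z_JX].
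\]
(This comparison with a priority rule is familiar from auction theory, see \citet{Border1991}.) It follows that
\begin{equation}
Q(y)^2\leq\left(\E\left[\left(\mu+\frac q\alpha z_J\right)X\right]\right)^2\leq\E\left(\mu+\frac q\alpha z_J\right)^2\,\E X^2. \label{eq:cs}
\end{equation}
On the event $J=k$ apply $(a+b)^2\leq\Gamma\{a^2/(\Gamma-q^k)+b^2/q^k\}$. By Eq.~(\ref{eq:Gamma}),
\[
\E\left(\mu+\frac q\alpha z_J\right)^2\leq\Gamma\sum_{k\geq1}\alpha q^{k-1}\left\{\frac{\mu^2}{\Gamma-q^k}+\frac{q^2z_k^2}{\alpha^2q^k}\right\}=\Gamma\,Q(y).
\]
Substituting in Eq.~(\ref{eq:cs}) gives $Q(y)\leq\Gamma\,\E X^2$, as required.
\end{proof}

In all three classes $m(A)>0$. Define the precision of a pattern by $h(\emptyset)=0$ and
\begin{equation}
h(A)=\frac{1}{m(A)}=\max\left\{2u^Ty-\|y\|^2:\ y\geq0,\ y\text{ supported on }A\right\}. \label{eq:h}
\end{equation}
If $W(A)$ attains $m(A)$, then $Y=h(A)W(A)$ satisfies $u^TY=\|Y\|^2=h(A)$. Lemma~\ref{lem:mean} gives $Q_*(\E h)^2\leq\gamma\E h$. Together with the Cauchy--Schwarz inequality and Eq.~(\ref{eq:P}), this yields
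\begin{equation}
\E h(A)\leq\frac{\gamma}{Q_*},\qquad M_a\geq\frac{\Prob(A\neq\emptyset)^2}{\E h(A)}\geq\left(\frac{N}{N+1}\right)^2\frac{Q_*}{\gamma}. \label{eq:Eh}
\end{equation}
In the language of potential theory $h$ is a capacity. Comparing a random set with a deterministic energy, up to a factor of two, is in the spirit of \citet{Lyons1992} and \citet{Benjamini1995}.

\section{The price of fixed weights}

\subsection{Large networks}

Lemma~\ref{lem:fixed} and Eq.~(\ref{eq:Eh}) give, in each class and for every $\epsilon\in(0,1)$,
\begin{equation}
\Pi\leq\gamma\left(1+\frac1N\right)^2\left\{\frac{1}{(1-\epsilon)^2}+\rho Ne^{-q\epsilon^2N/2}\right\}. \label{eq:finite}
\end{equation}
Along a large sequence the last term vanishes for each $\epsilon$. This proves the upper bounds in the following result. Sharpness is shown in Section 4.1.

\begin{theorem}\label{thm:large}
Along any large sequence of networks,
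\[
\limsup\Pi\leq
\begin{cases}
\Gamma(\alpha)<e/(e-1) & \text{in class (a),}\\
2-\alpha & \text{in class (b),}\\
\alpha+(1-\alpha)/\nu & \text{in class (c),}
\end{cases}
\]
and the weights minimizing $Q$ satisfy these bounds. In classes (a) and (c), for every $\alpha$ and $\nu$, there is a large sequence along which $\Pi$ converges to the stated constant.
\end{theorem}

\subsection{Networks of any size with non-negative correlations}

In a general network the weights minimizing $Q$ can be arbitrarily poor. Let $\xi,\zeta$ be independent standard normal variables, and take stations with errors $\xi$ and $d\zeta$, followed by $k$ stations with error $\xi/\alpha$. The first-order conditions show that $w$ is proportional to $(1,d^{-2},0,\ldots,0)$. With probability $q\alpha$ the second station then receives all the weight, so the MSE is at least $q\alpha d^2$. On the other hand $M_a\leq\alpha^{-2}+\alpha q^{k+1}d^2$. As $d\to\infty$ the ratio of these two quantities tends to $q^{-k}$. Nevertheless other fixed weights always do well.

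\begin{theorem}\label{thm:all}
Every network in class (b) satisfies
\begin{equation}
\Pi\leq q+(1+q)\left(1+\sqrt q\right)^2<9,
\end{equation}
whatever the number of stations and their variances. In class (a) the factor $1+q$ can be replaced by $\Gamma(\alpha)$. As $q\to0$, the supremum of $\Pi$ over either class is $1+\sqrt q+O(q^{2/3})$.
\end{theorem}

The weights are arranged in tiers, a tier being used only when all earlier tiers are entirely missing. For a set of stations $I$, write $M_f(I)$ and $M_a(I)$ for the errors of that subnetwork, both being zero if $I$ is empty.

\begin{lemma}\label{lem:tiers}
Suppose that every non-empty set of stations $I$ contains a non-empty set $G$ with
\begin{equation}
M_f(G)\leq\Lambda\,\E\left[m(A\cap I);A\cap G\neq\emptyset\right]. \label{eq:tier}
\end{equation}
Then $\Pi\leq\Lambda$.
\end{lemma}

\begin{proof}
Choose positive weights on $G$ and on $I\setminus G$, multiply the latter by $\delta$, and let $\delta\to0$. This shows that $M_f(I)\leq M_f(G)+q^{|G|}M_f(I\setminus G)$. Also
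\[
M_a(I)=\E\left[m(A\cap I);A\cap G\neq\emptyset\right]+q^{|G|}M_a(I\setminus G).
\]
Induction on $|I|$ gives $M_f(I)\leq\Lambda M_a(I)$.
\end{proof}

A tier is formed by discarding the smallest entries of $w$, which caused the failure in the example. The following lemma, proved in Appendix 1, says where to stop.

\begin{lemma}\label{lem:cut}
Let $w_1\geq w_2\geq\cdots$ be the positive entries of a probability vector, and $B_k=\sum_{j\geq k}w_j$. Let $T$ be the first index with $B_{T+1}\leq\sqrt q\,B_T$, and $S=\sum_{i\leq T}w_is_i/\alpha$. Then $\E[1/S\mid S>0]\leq\kappa$, where $\kappa$ depends only on $q$, satisfies $\kappa\leq(1+\sqrt q)^2$, and satisfies $\kappa\leq1+\sqrt q+O(q)$ as $q\to0$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:all}]
It suffices to verify Eq.~(\ref{eq:tier}) with $\Lambda=q+\kappa\gamma$. Since the class is inherited by subnetworks, we may take $I$ to be the whole network.

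Apply Lemma~\ref{lem:cut} to the minimizer $w$ of $Q$, and put $b=w/\alpha$. For each $i$ with $w_i>0$ the first-order condition is
\begin{equation}
\sigma_i^2b_i+\alpha\sum_{j\neq i}C_{ij}b_j=Q_*. \label{eq:kkt}
\end{equation}
For distinct $i,j\leq T$ the variable $s_i/S^2$, read as zero when $s_i=0$, is non-increasing in $s_j$. Hence $\E[s_is_j/S^2]\leq\alpha\E[s_i/S^2]$. Using $C_{ij}\geq0$ and Eq.~(\ref{eq:kkt}),
\[
M_f(\{1,\ldots,T\})\leq\sum_{i,j\leq T}b_ib_jC_{ij}\E\frac{s_is_j}{S^2}\leq Q_*\sum_{i\leq T}b_i\E\frac{s_i}{S^2}=Q_*\E\left[\frac1S;S>0\right].
\]
Take $G=\{1,\ldots,T\}$ if $\kappa Q_*\leq\sigma_{\min}^2$. Otherwise let $G$ consist of one station with $\sigma_i=\sigma_{\min}$. In both cases
\begin{equation}
M_f(G)\leq\min\{\kappa Q_*,\sigma_{\min}^2\}\,\Prob(A\cap G\neq\emptyset). \label{eq:top}
\end{equation}

By Eq.~(\ref{eq:h}), $h$ is increasing in $A$, and $h(A\cup\{i\})\leq h(A)+\sigma_i^{-2}$ because the cross terms in $\|y\|^2$ are non-negative. Given that $i$ is the first member of $G$ to report, the pattern can be coupled so as to lie inside $A'\cup\{i\}$, where $A'$ is an unconditioned pattern. Since $i\notin A'$ with probability $q$, Eq.~(\ref{eq:Eh}) gives
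\[
\E[h(A)\mid A\cap G\neq\emptyset]\leq\frac{\gamma}{Q_*}+\frac{q}{\sigma_{\min}^2}\leq\frac{\kappa\gamma+q}{\min\{\kappa Q_*,\sigma_{\min}^2\}}.
\]
By Jensen's inequality $\E[m(A)\mid A\cap G\neq\emptyset]$ is at least the reciprocal of the right side. Together with Eq.~(\ref{eq:top}) this is Eq.~(\ref{eq:tier}).
\end{proof}

The proof is constructive. All the tiers are found in advance by solving at most $n$ convex quadratic programs. The lower bound as $q\to0$ is given in Section 4.2.

\subsection{Networks of any size with measurement noise}

In large networks, either non-negative correlation or independent noise bounds the price. Only the first does so in general.

\begin{theorem}\label{thm:log}
Every network in class (c) satisfies
\begin{equation}
\Pi\leq\frac{80}{q\nu}\log\frac{16\rho}{q}.
\end{equation}
Conversely, for all $\alpha,\nu\in(0,1)$ there is $c>0$ such that, for every $\rho_0\geq1$, some network in class (c) with $\rho\leq\rho_0$ has $\Pi\geq c\log2\rho_0$.
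\end{theorem}

\begin{proof}[Proof of the upper bound]
Put $L=(16/q)\log(16\rho/q)$, so that $L>44$. We verify Eq.~(\ref{eq:tier}) with $\Lambda=5L/\nu$. Below, all quantities refer to the subnetwork $I$, except that we keep $\rho$ as an upper bound for its ratio of variances.

Suppose $N\geq L$. Then $\rho Ne^{-qN/8}\leq(16\rho/q)e^{-qN/16}\leq1$. Eq.~(\ref{eq:finite}) with $\epsilon=1/2$ and $\gamma\leq1/\nu$ gives $M_f(I)\leq(6/\nu)M_a(I)$, and we take $G=I$.

Suppose $N<L$. Let $\sigma_1=\sigma_{\min}$ and take $G=\{1\}$, so that $M_f(G)=\alpha\sigma_1^2$. With $W(A)$ attaining $m(A)$, put $y=\E[W\mid s_1=1]$ and $v=\E[m(A)\mid s_1=1]$. The calculation in Eq.~(\ref{eq:noisy}), with $y_1^2\leq\E[W_1^2\mid s_1=1]$ for the first coordinate, gives
\[
\|y\|^2+\frac q\alpha\sum_{i\neq1}\sigma_i^2y_i^2\leq\frac v\nu,\qquad\sigma_1^2y_1^2\leq\frac v\nu.
\]
Let $y'$ be $y$ with its first coordinate set to zero. The triangle inequality for the square root of the first quadratic form gives $(1-y_1)\sqrt{Q_*}\leq\sqrt{Q(y')}\leq2\sqrt{v/\nu}$. Hence
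\[
\sigma_1=\sigma_1y_1+\sqrt N\,(1-y_1)\sqrt{Q_*}\leq(1+2\sqrt L)\sqrt{v/\nu}.
\]
Thus $\sigma_1^2\leq5Lv/\nu$, which is Eq.~(\ref{eq:tier}).
\end{proof}

The converse is proved in Section 4.3.

\section{Worst-case networks}

Throughout this section $\xi$ and $\zeta$, with or without subscripts, denote independent standard normal variables.

\subsection{Sharpness for large networks}

For class (a), take $K$ regions with $K$ stations each. Station $k$ of region $\ell$ has error $\sigma_k\xi_\ell$, where
\begin{equation}
\sigma_k=\Gamma-q^k.
\end{equation}
The error matrix is completely positive and $\rho$ is bounded. Equal weights on the first station of each region show that $N\geq\alpha K$, so the sequence is large. Put $H=\sum_{k=1}^\infty\alpha q^{k-1}\sigma_k^{-2}$.

A re-optimized average can take the first reporting station of each region and combine these by inverse variance. The resulting precision is a sum of $K$ independent, uniformly bounded variables whose common mean tends to $H$. By Hoeffding's inequality it exceeds $(1-\epsilon)KH$ except with exponentially small probability, and $m(A)\leq\Gamma^2$ always. Therefore $M_a\leq(1+o(1))/(KH)$.

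Now let $y\geq0$ be supported on one region, with total weight $t$. Then $\Gamma t=\sum_ky_k\sigma_k+\sum_ky_kq^k$ and $Q(y)=(\sum_ky_k\sigma_k)^2+(q/\alpha)\sum_ky_k^2\sigma_k^2$. By the Cauchy--Schwarz inequality,
\[
\Gamma^2t^2\leq Q(y)\left\{1+\sum_{k=1}^\infty\alpha q^{k-1}\frac{q^k}{\sigma_k^2}\right\}=Q(y)\,\Gamma H,
\]
where the equality uses $q^k=\Gamma-\sigma_k$ and Eq.~(\ref{eq:Gamma}). Since $Q$ is additive over regions, whose totals sum to one, $Q_*\geq\Gamma/(KH)$. Lemma~\ref{lem:fixed} gives $\liminf\Pi\geq\Gamma$, and so $\Pi\to\Gamma$.

For class (c), take $n=2K$ stations with errors $\pm\sqrt{1-\nu}\,\xi+\sqrt\nu\,\zeta_i$, with $K$ of each sign. Equal weights minimize $Q$, so $Q_*=(\nu+q/\alpha)/n$ and the sequence is large. If $n_+,n_-\geq1$ stations of the two signs report, giving half the weight to each sign cancels $\xi$ and leaves an MSE of $(\nu/4)(1/n_++1/n_-)$. Hoeffding's inequality gives $M_a\leq(1+o(1))\nu/(\alpha n)$, and so $\Pi\to\alpha+q/\nu$. This completes the proof of Theorem~\ref{thm:large}.

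With $\nu=0$ the last network has $M_f\sim q/(\alpha n)$ and $M_a\leq2q^{n/2}$. Without any assumption on $C$ the price can thus be exponentially large, as in \citet{Glasgow2021}.

\subsection{Rarely missing observations}

Let $\tau=\sqrt q$, $\epsilon=\tau^{1/3}$ and $a=1+1/\epsilon$. Take three stations with errors $\xi$, $\zeta/\sqrt\tau$ and $a\xi$, a network in class (a). The second station is a useful supplement to the first, but the third is a much better substitute for it.

If the first two stations report, they can be combined with MSE $1/(1+\tau)$. Otherwise use the first station if it reports, then the third, then the second. This gives
\[
M_a\leq\frac{1}{1+\tau}+q+qa^2+\frac{q^2}{\tau}=1-\tau+O(\tau^{4/3}).
\]
With fixed weights $(1,y,z)$ the MSE on the complete pattern is $\{(1+az)^2+y^2/\tau\}/(1+y+z)^2$, which is at least $1/(1+\tau)$ by the Cauchy--Schwarz inequality. If $z\geq\epsilon y$ then $az\geq y+z$, and it is at least one. If $z<\epsilon y$ then the pattern $\{2,3\}$, of probability $q\alpha^2$, has MSE at least $1/\{\tau(1+\epsilon)^2\}$. Therefore
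\[
M_f\geq\alpha^3\min\left\{1,\frac{1}{1+\tau}+\frac{\tau}{(1+\epsilon)^2}\right\}\geq\alpha^3(1-2\epsilon\tau)=1-O(\tau^{4/3}).
\]
Hence $\Pi\geq1+\sqrt q-O(q^{2/3})$, which completes the proof of Theorem~\ref{thm:all}.

\subsection{Logarithmic growth}

Fix $\alpha,\nu\in(0,1)$ and take three groups of $K$ stations, with errors
\[
\sqrt{1-\nu}\,\xi+\sqrt\nu\,\zeta_{1j},\qquad a\left(-\sqrt{1-\nu}\,\xi+\sqrt\nu\,\zeta_{2j}\right),\qquad d_j\zeta_{3j}\qquad(1\leq j\leq K),
\]
where $a^2=q^{-2K}/K$ and $d_j^2=q^{-K-j}/K^2$. This network is in class (c). For large $K$ we have $1\leq d_j\leq a/\sqrt K$ and $\sum_jd_j^{-2}\leq1$, and so $\rho\leq q^{-2K}$. The second group can cancel the common error of the first, but becomes harmful when the first is missing.

Let $n_1,n_2$ be the numbers reporting in the first two groups. If both are positive, spread total weights $a/(1+a)$ and $1/(1+a)$ evenly within these groups. The MSE is then at most $1/n_1+1/n_2$, and $\E[1/n_i;n_i\geq1]\leq2\E(1+n_i)^{-1}\leq2/(\alpha K)$. If $n_1>0=n_2$, use one station of the first group. If $n_1=0$, use the first reporting station of the third group, or failing that a station of the second. Summing these cases,
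\begin{equation}
M_a\leq\frac{4}{\alpha K}+q^K+\sum_{j=1}^K\alpha q^{K+j-1}d_j^2+q^{2K}a^2=O(1/K).
\end{equation}
Appendix 2 shows that, for large $K$, $M_f$ is bounded below by a positive constant depending only on $\alpha$ and $\nu$. Thus $\Pi$ is at least a constant multiple of $K$. Take $K=\lfloor\log\rho_0/\log q^{-2}\rfloor$ when $\rho_0$ is large, and use $\Pi\geq1$ otherwise. This completes the proof of Theorem~\ref{thm:log}.

\section{Discussion}

We have compared a renormalized average with the best non-negative weighting of each pattern of available stations. Table~\ref{tab:values} shows the size of the bounds. At $\alpha=0.8$, an availability considered by \citet{Seshadri2018}, a large network with completely positive errors has an MSE that is asymptotically at most about $17$\% higher with fixed weights, or about $8$\% in root mean squared error. The weights from the quadratic program achieve this.

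\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & $\alpha=0.9$ & $\alpha=0.8$ & $\alpha=0.5$ & $\alpha\to0$\\
\hline
Large networks, class (a) (sharp) & 1.092 & 1.171 & 1.363 & 1.582\\
Large networks, class (b) & 1.1 & 1.2 & 1.5 & 2\\
Large networks, class (c), $\nu=0.1$ (sharp) & 1.9 & 2.8 & 5.5 & 10\\
All networks, class (b) & 2.01 & 2.72 & 4.88 & 9\\
\hline
\end{tabular}
\caption{Bounds on the price of fixed weights, from Theorems~\ref{thm:large} and~\ref{thm:all}.}
\label{tab:values}
\end{table}

An unbounded gain from re-optimization requires errors that can cancel. Such errors arise when the target is a realized area mean and stations lie on both sides of it. In large networks the gain is then limited by instrument noise, so the case for re-optimizing is strongest with precise instruments.

Rare patterns can dominate the MSE when the network is not large. In class (b) they raise the worst-case excess error from order $1-\alpha$ to order $\sqrt{1-\alpha}$, and in class (c) they produce the factor $\log2\rho$. In both examples a station that deserves a small weight in ordinary circumstances is promoted by renormalization when better stations fail. This is why the construction of Section 3.2 moves the smallest weights to a later tier.

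Two constants remain undetermined. For large networks in class (b) the worst-case price lies between $\Gamma(\alpha)$ and $2-\alpha$. Over all networks in class (b) and all $\alpha$ it lies between $e/(e-1)$ and $9$. Our results also assume a known error matrix, independent reporting and non-negative weights, and they do not bound the further gain that negative weights may offer.

\section*{Appendix 1: Truncation of the weights}

We prove Lemma~\ref{lem:cut}. Put $\tau=\sqrt q$ and $b_i=w_i/\alpha$, and note that $\alpha=(1-\tau)(1+\tau)$. The index $T$ exists because $B_k$ is eventually zero. By its definition, $B_{k+1}>\tau B_k$ for $k<T$, and $w_T\geq(1-\tau)B_T$, that is, $B_T\leq(1+\tau)b_T$.

For $k\leq T$ let $X_k=\sum_{k<j\leq T}b_js_j$ and $\mu_k=\E X_k$. Since $B_{T+1}=B_T-\alpha b_T\leq(1+\tau-\alpha)b_k$,
\begin{equation}
B_k=\alpha b_k+\mu_k+B_{T+1}\leq(1+\tau)b_k+\mu_k. \label{eq:B}
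\end{equation}
Also $\Var X_k\leq qb_k\mu_k$. If $\mu_k>0$, the Cauchy--Schwarz inequality gives
\[
\E\frac{X_k}{b_k+X_k}\geq\frac{\mu_k^2}{b_k\mu_k+\E X_k^2}\geq\frac{\mu_k}{(1+q)b_k+\mu_k},
\]
and the inequality between the outer terms is trivial if $\mu_k=0$. Using $q\leq\tau$ and Eq.~(\ref{eq:B}),
\begin{equation}
\E\frac{1}{b_k+X_k}\leq\frac{1+q}{(1+q)b_k+\mu_k}\leq\frac{1+\tau}{(1+\tau)b_k+\mu_k}\leq\frac{1+\tau}{B_k}. \label{eq:inv}
\end{equation}
Let $J$ be the first reporting station, with dummy stations appended as before. Then $S>0$ exactly when $J\leq T$, and given $J=k\leq T$ the variable $S$ is distributed as $b_k+X_k$. We have $B_k\geq\tau^{k-1}$ for $k\leq T$, and conditioning on $J\leq T$ lowers the mean of an increasing function of $J$. Therefore
\begin{equation}
\E[1/S\mid S>0]\leq(1+\tau)\,\E\tau^{1-J}=(1+\tau)\frac{\alpha}{1-\tau}=(1+\tau)^2. \label{eq:kappa}
\end{equation}

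It remains to improve this for small $q$. If $T=1$ the conditional expectation is $1/b_1\leq1+\tau$. If $T\geq2$, put $x=B_2\in[\tau,1]$, so that $B_{T+1}\leq\tau x$. Given $J\leq T$, the event $J=1$ has probability $\alpha/(1-q^T)\leq1/(1+q)$. On it, the first inequality of Eq.~(\ref{eq:inv}) bounds the mean of $1/S$ by $(1+q)/(1-B_{T+1})$. The event $J\geq2$ has conditional probability at most $q$. On it $B_J\geq x\tau^{J-2}$, so the argument for Eq.~(\ref{eq:kappa}) bounds the mean by $(1+\tau)^2/x$. Hence
\[
\E[1/S\mid S>0]\leq\frac{1}{1-\tau x}+\frac{\tau^2(1+\tau)^2}{x}.
\]
The right side is convex in $x$, and equals $1+\tau+O(\tau^2)$ at both $x=\tau$ and $x=1$. Taking $\kappa$ to be the supremum of $\E[1/S\mid S>0]$ over all probability vectors proves the lemma.

\section*{Appendix 2: Error of fixed weights in the network of Section 4.3}

Take any $\beta>0$, and index weights and indicators by group and station. Put $z_j=d_j\beta_{3j}$ and define the independent variables
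\[
X=\sum_j\beta_{1j}s_{1j},\qquad Y=a\sum_j\beta_{2j}s_{2j},\qquad Z=\Big(\sum_jz_j^2s_{3j}\Big)^{1/2}.
\]
For large $K$ we have $q^K<1/2$, so we may scale $\beta$ to make $1$ a median of $X$. Since $a\geq1$ and $\sum_jd_j^{-2}\leq1$, the reported weight $S=\beta^Ts$ is at most $X+Y+Z$. On a non-empty pattern the MSE is at least
\begin{equation}
\frac{(1-\nu)(X-Y)^2+Z^2}{S^2}\geq\frac{1-\nu}{2}\left(\frac{|X-Y|+Z}{X+Y+Z}\right)^2. \label{eq:low}
\end{equation}
If the last fraction is at most $1/3$ then $3|X-Y|+2Z\leq X+Y$, which implies the event
\[
\mathcal G=\{X/2\leq Y\leq2X,\ Z\leq X\}.
\]
The empty pattern also belongs to $\mathcal G$. Hence $M(\beta)\geq(1-\nu)\Prob(\mathcal G^c)/18$. If $\Prob(\mathcal G^c)>\alpha/8$ this is the required bound, so suppose $\Prob(\mathcal G^c)\leq\alpha/8$.

The disjoint events $\{Y>2,X\leq1\}$ and $\{Y<1/2,X\geq1\}$ lie in $\mathcal G^c$, and so does $\{Z>1,X\leq1\}$. By independence, $\Prob(Y\notin[1/2,2])\leq\alpha/4$ and $\Prob(Z>1)\leq\alpha/4$. The latter gives $\alpha\sum_jz_j^2=\E Z^2\leq1+(\alpha/4)\sum_jz_j^2$, and so $\sum_jz_j^2\leq2/\alpha$.

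Let $\mathcal A_j$ be the event that the first group is entirely missing, that $j$ is the first reporting station of the third group, and that $Y\in[1/2,2]$. These events are disjoint, and $\Prob(\mathcal A_j)\geq\alpha q^{K+j-1}/2$. On $\mathcal A_j$,
\[
S\leq\frac2a+\sum_{i\geq j}\frac{z_i}{d_i}\leq\frac{g_j}{d_j},\qquad\text{where}\qquad g_j=\frac{2}{\sqrt K}+\sum_{i\geq j}z_iq^{(i-j)/2}.
\]
Young's inequality for convolutions gives
\[
\sum_{j=1}^Kg_j^2\leq8+\frac{2\sum_jz_j^2}{(1-\sqrt q)^2}\leq8+\frac{4}{\alpha(1-\sqrt q)^2}.
\]
By the left side of Eq.~(\ref{eq:low}), the MSE on $\mathcal A_j$ is at least $(1-\nu)d_j^2/(4g_j^2)$. Summing over $j$ and using the Cauchy--Schwarz inequality,
\[
M(\beta)\geq\frac{(1-\nu)\alpha}{8qK^2}\sum_{j=1}^K\frac{1}{g_j^2}\geq\frac{(1-\nu)\alpha}{8q\sum_jg_j^2}.
\]
In both cases $M(\beta)$ is bounded below by a positive constant depending only on $\alpha$ and $\nu$.

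\end{document}
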